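# Feature-based Individual Fairness at Constant Cost by Relaxing Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

In feature-based individually fair $k$-clustering, each point $v$ asks that its cluster contain $m_v$ points whose features are $\gamma$-similar to its own. The algorithm of Kar et al., who introduced the problem, promises only about $m_v/k$ such points, and only for large demands. We show that the loss of $k$ disappears if the similarity threshold is lowered from $\gamma$ to a fixed power $\gamma^\sigma$. For arbitrary metrics, demands and $k$, we give a deterministic polynomial-time algorithm that provides every point with $(1-\varepsilon)m_v$ similar points at $O(1/\varepsilon)$ times the optimal cost. When all positive demands are equal, $\sigma=3$ suffices. When all demands are equal, we meet them in full at constant cost, with a constant $\sigma$. Unless P = NP, the factor $1/\varepsilon$ is necessary for general demands at every constant $\sigma$, and every $\sigma<3$ forces an almost linear approximation ratio, even with two clusters.

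## 1 Introduction

Clusters are used to decide which advertisements, offers and services people receive. A person placed among nobody like them may be poorly served by the decision made for their cluster. Kar et al. [KKM+21] turned this concern into a constraint. Points are clustered by one distance and compared by a second, possibly unrelated, distance on their features. Each point $v$ must share its cluster with $m_v$ points whose similarity to it exceeds $\gamma$.

Their model follows Bera et al. [BCFN19], who achieve group fairness at constant cost with only a small violation. For the individual constraint, no comparable result was known. Kar et al. rule out an FPTAS in metric spaces. They also state an algorithm that supplies $(1-\varepsilon)m_v/k$ similar points when every $m_v$ is $\Omega(k\log n/\varepsilon^2)$. This guarantee weakens as clusters are added, and it does not cover a person who asks for a few peers. Can every point receive essentially its whole demand at constant cost?

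**Proposed Relaxation.** The answer depends on which part of the constraint is relaxed. Similarity is defined as $\exp(-d')$ for a feature distance $d'$, so replacing $\gamma$ by $\gamma^\sigma$ multiplies the permitted feature distance by $\sigma$. We grant the algorithm this larger radius. Its cost is still compared with the best clustering that meets all demands at the original threshold.

**Contributions.** Our results hold for $k$-median, $k$-means and every fixed power of distances. The algorithms are deterministic, protect every point, and open at most $k$ centers. The lower bounds assume P ≠ NP.

- **Arbitrary demands.** At threshold $\gamma^{29}$ we meet a $1-\varepsilon$ fraction of every demand at cost $O(1/\varepsilon)\cdot\mathrm{OPT}$ (Theorem 3). This order is optimal for every constant exponent (Theorem 2).
- **A sharp exponent.** For demands in $\{0,m\}$, the same guarantee holds at $\gamma^3$ (Theorem 4). Below exponent 3, meeting 98% of each demand already forces ratio $n^{1-o(1)}$ (Theorem 1).
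- **Full demands.** For a common demand $m$, we meet it in full at $\gamma^{28}$ and cost $O(\mathrm{OPT})$ (Theorem 5). With three demand values, no constant exponent permits this (Theorem 2).

**Related Work.** We know of no published improvement on [KKM+21] for this problem. Their algorithm keeps the threshold $\gamma$, so its guarantee is formally incomparable with ours. We do not use it. Its analysis applies a Chernoff bound to indicators that are independent only after conditioning on the cluster of $v$.

A different notion of individual fairness asks for a center near each point [JKL20]. Stretching the radius is standard there [MV20, VY22], and Dabas, Khuller and Maiti [DKM26] show that stretch 3 is the threshold for constant-cost facility location. Their radius is measured in the clustering metric and constrains the centers. Ours is measured in a second metric and makes points depend on one another.

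If all points are similar and have equal demands, the problem is lower-bounded clustering. Pricing a facility by the points needed to fill it is due to [GMM00, KM00]. Svitkina [Svi10] meets lower bounds exactly through capacitated facility location, and Theorem 5 builds on her idea. Arutyunova and Schmidt [AS21] give a bicriteria algorithm for lower-bounded $k$-means. They note that repeated reassignment prevents the exact algorithms from handling squared distances. Theorem 5 covers that case too.

We also use filtering [LV92], the primal-dual method of [JV01], and the idea of ordering facilities by service level from priority facility location [RS04, Mah04]. The main new difficulty is that a point brought in to satisfy somebody else carries a demand of its own, which may be much larger.

## 2 Preliminaries

Let $V$ be a set of $n$ points, $F$ a set of facilities, and $d$ a metric on $V\cup F$, with coinciding locations allowed. A *clustering* is a map $\phi:V\to F$ that uses at most $k$ facilities. Its cost is $\sum_v d(v,\phi(v))^p$ for a fixed integer $p\ge1$. Constants in $O(\cdot)$ depend only on $p$. We often use $(a+b)^p\le2^p(a^p+b^p)$.

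### 2.1 Similarity

Each point has a feature vector $X_v$, and $d'$ is a metric on these vectors. Distinct points $u,v$ are *$\gamma$-similar* if $\exp(-d'(X_u,X_v))>\gamma$. Let $G$ be the graph of $\gamma$-similar pairs. Write $N[v]$ for the closed neighborhood of $v$ in $G$, and $\operatorname{hop}(u,v)$ for the distance in $G$.

By the triangle inequality, distinct points within $\sigma$ hops are $\gamma^\sigma$-similar. Our algorithms use nothing else about the features.

Conversely, let a graph $G$ and a real $\sigma\ge1$ be given. Put $K=\lfloor\sigma\rfloor+1$ and
$$X_v=\big(\min\{\operatorname{hop}(v,w),K\}/K\big)_{w\in V},\qquad \gamma=\exp(-1/\sigma).$$
The $\ell_\infty$ distance between $X_u$ and $X_v$ is $\min\{\operatorname{hop}(u,v),K\}/K$. Since $1<K/\sigma\le2$, being $\gamma$-similar means being adjacent, and being $\gamma^\sigma$-similar means being within $\lfloor\sigma\rfloor$ hops. Our reductions therefore only need to specify $G$.

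### 2.2 Individual Fairness

Each point has an integer *demand* $m_v\ge0$. Its *requirement* $M_v=m_v+1$ counts the point itself. We assume $M_v\le|N[v]|$, since otherwise the instance is infeasible.

**Definition 1.** A clustering is *$(\sigma,\beta)$-fair* if the cluster of every point $v$ contains at least $\beta m_v$ other points that are $\gamma^\sigma$-similar to $v$. We let $\phi^*$ be a cheapest $(1,1)$-fair clustering and $\mathrm{OPT}$ its cost.

A *grouping* partitions $V$ into any number of groups and gives each group a location in $V\cup F$. Its cost and fairness are defined as for clusterings. The following merging argument is standard [CKLV17, BCFN19].

**Lemma 1.** *A $(\sigma,\beta)$-fair grouping of cost $C$ can be converted in polynomial time into a $(\sigma,\beta)$-fair clustering of cost $O(C+\mathrm{OPT})$.*

*Proof.* Local search gives an $O(1)$-approximation for unconstrained clustering with centers in $V$ [GT08]. Replacing each center by its nearest facility gives $S\subseteq F$ with $|S|\le k$ and $\sum_v d(v,S)^p=O(\mathrm{OPT})$.

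Send each group to the member of $S$ nearest its location. A point $v$ in a group located at $x$ ends at distance at most $d(v,x)+d(x,S)\le2d(v,x)+d(v,S)$. Merging groups preserves fairness. ∎

## 3 Results

We first show which relaxations are unavoidable, and then give the algorithms.

### 3.1 Hardness Results

**Theorem 1.** *Fix $1\le\sigma<3$ and $\theta>0$. Unless P = NP, no polynomial-time algorithm always returns a $(\sigma,0.98)$-fair clustering of cost at most $n^{1-\theta}\,\mathrm{OPT}$. This holds with two facilities and demands in $\{0,m\}$.*

A large exponent does not remove the need for slack in the counts.

**Theorem 2.** *Unless P = NP, there is an absolute constant $c>0$ such that, for every fixed integer $\sigma\ge1$, no polynomial-time algorithm always returns any of the following.*

1. *For a sufficiently large fixed $\mu$, on instances with demands at most $\mu$: a $(\sigma,1)$-fair clustering of cost at most $(c\mu/\sigma)\,\mathrm{OPT}$.*
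2. *For a sufficiently small fixed $\varepsilon>0$: a $(\sigma,1-\varepsilon)$-fair clustering of cost at most $(c/(\sigma\varepsilon))\,\mathrm{OPT}$.*
3. *For a fixed $\theta>0$: a $(\sigma,1)$-fair clustering of cost at most $n^{1-\theta}\,\mathrm{OPT}$.*

*The instances use only three demand values.*

The proofs are in Appendices A and B.

### 3.2 Algorithmic Results

#### Arbitrary demands

**Theorem 3.** *For every instance and every $\varepsilon\in(0,1)$, a $(29,1-\varepsilon)$-fair clustering of cost $O(1/\varepsilon)\cdot\mathrm{OPT}$ can be computed in deterministic polynomial time.*

Taking $\varepsilon=1/(\mu+1)$ meets all demands up to $\mu$ in full, with ratio $O(\mu)$. Thus parts 1 and 2 of Theorem 2 are both tight up to constants.

We first allow points to help in several places at once. A *star* $h$ consists of a point $c_h$, a nonempty set $S_h\subseteq N[c_h]$, and a facility $x_h$. Its size is $s_h=|S_h|$, and its price is $\pi_h=\sum_{u\in S_h}d(u,x_h)^p$.

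**Lemma 2.** *In polynomial time we can find a family $\mathcal H$ of stars and a star $h(v)\in\mathcal H$ for each point $v$, such that $s_{h(v)}\ge M_v$, $\operatorname{hop}(v,c_{h(v)})\le6$, and*
$$W:=\sum_{h\in\mathcal H}\pi_h+\sum_v d(v,x_{h(v)})^p=O(\mathrm{OPT}).$$

*Proof.* For each $c\in V$, $f\in F$ and $1\le s\le|N[c]|$, form a candidate star from the $s$ points of $N[c]$ nearest to $f$. Call $v$ *eligible* for $h$ if $\operatorname{hop}(v,c_h)\le2$ and $s_h\ge M_v$. Consider facility location with opening costs $\pi_h$ and connection costs $d(v,x_h)^p$ on eligible pairs.

This problem has a solution of cost at most $2\,\mathrm{OPT}$. Let $T_v$ be the part of $N[v]$ in the optimal cluster of $v$, so $|T_v|\ge M_v$. Select pairwise disjoint sets $T_c$ greedily, by decreasing size. For each, open the candidate $(c,\phi^*(c),|T_c|)$. The prices sum to at most $\mathrm{OPT}$. Every $T_v$ meets a selected $T_c$ that is at least as large. Then $v$ is eligible for that star, whose facility is $\phi^*(v)$.

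Now raise variables $\alpha_v$ from zero at a common rate. Point $v$ pays $\max\{0,\alpha_v-d(v,x_h)^p\}$ to each star for which it is eligible. A star becomes *tight* when its payments equal its price. A point freezes once it is eligible for a tight star $g$ with $\alpha_v\ge d(v,x_g)^p$, and we call $g$ its witness. No star is overpaid, so weak duality gives $\sum_v\alpha_v\le2\,\mathrm{OPT}$.

Scan the tight stars by decreasing size. Put a star in $\mathcal H$ if it shares no positive payer with a star already there. The prices in $\mathcal H$ sum to at most $\sum_v\alpha_v$.

If the witness $g$ of $v$ is in $\mathcal H$, set $h(v)=g$. Otherwise $g$ shares a positive payer $u$ with some $h\in\mathcal H$ having $s_h\ge s_g$, and we set $h(v)=h$. The point $u$ froze no later than $g$ became tight, so $\alpha_u\le\alpha_v$. The route $v,g,u,h$ gives $\operatorname{hop}(v,c_h)\le6$ and $d(v,x_h)\le3\alpha_v^{1/p}$. ∎

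**Algorithm 1.** Compute $\mathcal H$ and order it by increasing size, writing $\prec$ for this order. Put $\delta=\varepsilon/30$ and $e_h=\lfloor\delta s_h\rfloor$. Obtain $S'_h$ from $S_h$ by deleting the $e_h$ points farthest from $x_h$. Let $r_h=\max_{u\in S'_h}d(u,x_h)$. Since $(e_h+1)r_h^p\le\pi_h$,
$$\sum_h s_hr_h^p\le W/\delta.\tag{1}$$
The algorithm builds a forest in five steps.

1. **Form blocks.** Scan $\mathcal H$ in decreasing order. If at most $e_h$ points of $S'_h$ are already owned, then $h$ becomes the owner of the remaining set $O_h$. Its *block* $B_h$, located at $x_h$, is $O_h$ without its $e_h$ points of largest requirement. Thus $|B_h|\ge s_h-3e_h\ge0.9s_h$.

   Each point outside all blocks is a singleton, located at itself. Blocks and singletons are called *pieces*, and they partition $V$.

   For every star $h$, whether or not it has a block, let $K_h$ consist of the points of $S'_h$ owned by stars $g\succeq h$. In both cases $|K_h|>\delta s_h$.

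2. **Apply to stars.** A singleton $\{v\}$ applies to $h(v)$. A block $B_g$ whose requirements are all at most $s_g$ becomes a root. For any other block, consider the $e_g+1$ points of largest requirement in $O_g$. Among them choose $u$ minimizing $d(u,x_g)^p+d(u,x_{h(u)})^p$, and let $B_g$ apply to $h(u)$.

   The pieces applying to $h$ form its *bundle*. Let $n_h$ be the number of points in this bundle.

3. **Form pools.** Scan $\mathcal H$ in increasing order. At $h$, consider the currently *waiting* stars $g\prec h$ with $S'_g\cap S'_h\ne\emptyset$. If their bundles and that of $h$ together contain fewer than $s_h$ points, then $h$ waits.

   Otherwise create a *pool*, which is a root at $x_h$ containing no points of its own. Make the pieces in the bundle of $h$ its children. Then add the bundles of those waiting stars, one at a time, until the children contain at least $s_h$ points. Stars whose bundles were added stop waiting.

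4. **Attach the remaining bundles.** For each star $h$ still waiting, choose $u_h\in K_h$ closest to the facility of its owner. Let $g$ be that owner. Make all pieces in the bundle of $h$ children of $B_g$.

5. **Cut.** Scan the blocks in increasing order. If the children and grandchildren of $B_g$ together contain at least $s_g$ points, move all its children, with their subtrees, under a new empty root at $x_g$.

Each tree becomes one group, located at its root.

*Proof of Theorem 3.* In Step 2, the chosen point $u$ has a requirement at least as large as every requirement in $B_g$. Hence every point $z$ in the bundle of $h$ satisfies
$$M_z\le s_h,\qquad \operatorname{hop}(z,c_h)\le8.\tag{2}$$
A block $B_g$ applies only to a star strictly larger than $g$. Step 4 attaches it to the block of a star at least that large. Sizes therefore increase strictly from a block to its parent block, and the construction is a forest.

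**Fairness.** For each point $z$ we find an integer $s\ge M_z$ and at least $s-3\lfloor\delta s\rfloor$ points of its tree within 29 hops of $z$. Let $P$ be the piece containing $z$.

- *$P$ is a root block.* Use $P$ itself, whose points are within two hops of each other.
- *The parent of $P$ is a pool created at $h$.* By (2) and the intersection condition in Step 3, all points in the children are within 10 hops of $c_h$ and have requirement at most $s_h$. There are at least $s_h$ of them.
- *The parent of $P$ is $B_g$.* By (2) and Step 4, $M_z\le s_g$ and $\operatorname{hop}(z,c_g)\le10$. Use $B_g$.
- *$P$ was cut from $B_g$.* Again $M_z\le s_g$ and $\operatorname{hop}(z,c_g)\le10$. Use the children and grandchildren counted at the cut. They remain in this tree, because later cuts remove only edges into later blocks. A child block $B_{g'}$ has $\operatorname{hop}(c_{g'},c_g)\le1+6+2=9$, and points in its children are within 10 hops of $c_{g'}$. All counted points are therefore within 29 hops of $z$.

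Discounting $z$ leaves at least $s-1-3\lfloor\delta s\rfloor\ge(1-6\delta)(s-1)\ge(1-\varepsilon)m_z$ points. The first inequality is immediate for $s=1$, and otherwise follows from $s\le2(s-1)$.

**Cost.** Write $x_P$ for the location of a piece $P$. Let $\ell(P)$ be the distance from $x_P$ to its parent's location, with $\ell(P)=0$ for roots. Let $w_j(P)$ count the points in pieces exactly $j$ levels below $P$ in the final forest, so $w_0(P)=|P|$. We prove two claims below.

**Claim 1.** $\sum_P|P|\,\ell(P)^p=O(W/\delta)$.

**Claim 2.** $w_j(P)\le2(2/3)^j|P|$ *for every piece $P$ and every $j\ge0$.*

The distance from $z\in P$ to its root is at most $d(z,x_P)$ plus the lengths of the edges on the path to the root. The terms $d(z,x_P)^p$ sum to at most $W$. Minkowski's inequality now bounds the $p$-th root of the grouping's cost by
$$W^{1/p}+\sum_{j\ge0}\Big(\sum_Pw_j(P)\,\ell(P)^p\Big)^{1/p}\le W^{1/p}+O\big((W/\delta)^{1/p}\big)\sum_{j\ge0}(2/3)^{j/p}.$$
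The cost is thus $O(\mathrm{OPT}/\varepsilon)$, and Lemma 1 finishes the proof. ∎

*Proof of Claim 1.* Step 5 changes no edge length. We split each edge into two legs: from the piece to the facility of the star it applied to, and from there to its parent.

For singletons, the first legs cost at most $W$. For a block $B_g$, the point $u$ was the best of $e_g+1>\delta s_g$ choices. Its first leg therefore costs at most
$$\frac{2^p}{\delta}\sum_{u\in O_g}\big(d(u,x_g)^p+d(u,x_{h(u)})^p\big).$$
The sets $O_g$ are disjoint, so these bounds sum to at most $2^pW/\delta$.

Consider the second legs from Step 3. The bundle of $h$ does not move to join its own pool. A waiting bundle of $g$ that joins this pool moves by at most $r_g+r_h$, and $n_g<s_g\le s_h$. Each pool receives fewer than $2s_h$ points in this way. By (1), the total cost is at most $3\cdot2^pW/\delta$.

For Step 4, let $o(u)$ denote the owner of $u$. The second leg for the bundle of $h$ costs at most
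$$2^p\big(s_hr_h^p+n_h\,d(u_h,x_{o(u_h)})^p\big).$$
Inequality (1) handles the first term. For the second, take the stars that are still waiting in increasing order. Spread $n_h$ units of charge fractionally over $K_h$, never letting the total on a point exceed $1/\delta$.

This is always possible. Any earlier charge on $K_h\subseteq S'_h$ comes from stars $g$ that were waiting when $h$ was scanned and have $S'_g\cap S'_h\ne\emptyset$. Since $h$ waited, their charges together with $n_h$ total less than $s_h<|K_h|/\delta$.

By the choice of $u_h$,
$$\sum_{h\text{ waiting}}n_h\,d(u_h,x_{o(u_h)})^p\le\frac1\delta\sum_{u\text{ owned}}d(u,x_{o(u)})^p\le W/\delta.\qquad∎$$

*Proof of Claim 2.* After Step 5, each block satisfies $w_1(B_g)+w_2(B_g)<s_g\le\frac{10}9|B_g|$. Singletons have no children. Fix $P$ and sum this inequality over its descendants at depth $j$ to get $w_{j+1}+w_{j+2}\le\frac{10}9w_j$.

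For $a_j=w_{j+1}+\frac53w_j$, this says $a_{j+1}\le\frac23a_j$. Since $a_0\le\frac{25}9|P|$ and $w_j\le\frac35a_j$, the claim follows. ∎

#### The optimal exponent

Suppose now that some points are *protected* and have demand $m\ge1$, while the others have demand zero. Theorem 1 applies to such instances, so the exponent in the next theorem is optimal.

**Theorem 4.** *For demands in $\{0,m\}$ and every $\varepsilon\in(0,1)$, a $(3,1-\varepsilon)$-fair clustering of cost $O(1/\varepsilon)\cdot\mathrm{OPT}$ can be computed in deterministic polynomial time.*

Put $M=m+1$, $e=\lfloor\varepsilon m\rfloor$ and $L=M-e$. Then $L/(e+1)\le2/\varepsilon$. Solve the following strengthening of the relaxation in [KKM+21]:
$$\begin{aligned}
\min\ &\sum_{u,f}d(u,f)^p\,y_{uf}\\
\text{s.t. }&\sum_{u\in N[v]}\min\{y_{uf},y_{vf}\}\ge M\,y_{vf}&&\text{for protected }v\text{ and }f\in F,\\
&\sum_fy_{uf}=1,\quad y\ge0&&\text{for }u\in V.
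\end{aligned}$$
Auxiliary variables for the minima make this a linear program. Its value $\mathrm{LP}$ is at most $\mathrm{OPT}$.

For protected $v$, let $R_v$ be the least radius for which $F_v=\{f:d(v,f)\le R_v\}$ satisfies $\sum_{f\in F_v}y_{vf}\ge1/2$. Markov's inequality gives $\sum_vR_v^p\le2\,\mathrm{LP}$.

Let $r_v$ be the least radius such that some $f_v\in F_v$ has $L$ points of $N[v]$ within distance $r_v$. Fix such a facility and such a set $S_v$ of $L$ points. Define $\mathrm{Box}_v=N[v]\times F_v$.

If $t<r_v$ and $f\in F_v$, at most $L-1$ points of $N[v]$ lie within distance $t$ of $f$. Each contributes at most $y_{vf}$ to the constraint for $(v,f)$. Summing over $F_v$ yields
$$\sum_{(u,f)\in\mathrm{Box}_v:\ d(u,f)>t}y_{uf}\ \ge\ \frac{e+1}2\qquad(t<r_v).\tag{3}$$

**Algorithm 2.** Initially all protected points are active. Increase $t$ from zero. At each time, repeatedly apply the first applicable rule. The rules create *cores*, which are stars of size $L$.

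1. **Join.** If an active $v$ and a core $g$ satisfy $\operatorname{hop}(v,c_g)\le2$ and $d(v,x_g)\le3t$, then $v$ follows $g$ and becomes inactive.
2. **Gather.** If some $N[c]$ contains $L$ active points within distance $t$ of a facility $f$, create a core from them, with center $c$ and facility $f$.
3. **Recruit.** If an active $v$ has $t\ge\max\{R_v,r_v\}$, create the core $(v,S_v,f_v)$.

At the end, each core forms a group at its facility, together with those of its followers that belong to no core. The remaining unprotected points form singleton groups at their own locations.

*Proof of Theorem 4.* A core created at time $t$ lies within distance $t$ of its facility. Its active members, and its recruiter if it has one, immediately become inactive by Join. Only polynomially many event times occur, and all points eventually become inactive.

The cores are disjoint. Gather uses only active points, which belong to no core when Join is inapplicable. If a recruited set $S_v$ met an earlier core $g$, then $\operatorname{hop}(v,c_g)\le2$ and $d(v,x_g)\le R_v+r_v+t\le3t$. Join would have applied instead.

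Every protected point is therefore within three hops of all $L$ points of the core in its group. Since $L-1\ge(1-\varepsilon)m$, the grouping is $(3,1-\varepsilon)$-fair.

The boxes of recruiters are also disjoint. If $\mathrm{Box}_v$ met the box of an earlier recruiter $w$, then $\operatorname{hop}(v,w)\le2$ and $d(v,f_w)\le R_v+2R_w\le3t$. Again Join would have applied. Integrating (3) against $pt^{p-1}\,dt$ gives
$$\frac{e+1}2\,r_v^p\le\sum_{(u,f)\in\mathrm{Box}_v}d(u,f)^p\,y_{uf}.$$
Thus the recruited cores cost at most $\frac{2L}{e+1}\mathrm{LP}\le\frac4\varepsilon\mathrm{LP}$ in total.

Every other protected point $v$ pays at most $(3\tau_v)^p$, where $\tau_v$ is the time it becomes inactive. Let $A_t=\{v:R_v\le t<\tau_v\}$. Each $v\in A_t$ has $t<r_v$, because Recruit is inapplicable once time $t$ has been processed.

A pair $(u,f)$ lies in the boxes of fewer than $L$ points of $A_t$. Indeed, those points are active, belong to $N[u]$, and are within distance $t$ of $f$, while Gather is inapplicable. Summing (3) over $A_t$ gives
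$$|A_t|\le\frac4\varepsilon\sum_{(u,f):\ d(u,f)>t}y_{uf}.$$
Integrating once more, $\sum_v\tau_v^p\le\sum_vR_v^p+\frac4\varepsilon\mathrm{LP}=O(\mathrm{OPT}/\varepsilon)$. Apply Lemma 1. ∎

#### Meeting a common demand in full

**Theorem 5.** *If all points have the same demand $m$, a $(28,1)$-fair clustering of cost $O(\mathrm{OPT})$ can be computed in deterministic polynomial time.*

We use the constant-factor approximation for metric capacitated facility location with unit demands, arbitrary hard capacities and arbitrary opening costs [BGG12]. The metric we give it is a shortest-path closure, so its solution may use long paths. We replace these paths by transfers of at most two steps.

*Proof.* Assume $m\ge1$ and put $M=m+1$. Run Algorithm 2 with $\varepsilon=1/4$. This gives a grouping of cost $O(\mathrm{OPT})$. Each group $g$ has a location $x_g$ and $n_g\ge3M/4$ points, all within two hops of $c_g$.

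Form a graph $H$ on the groups. Join distinct $g,h$ when $\operatorname{hop}(c_g,c_h)\le6$, with length $\ell(g,h)=d(x_g,x_h)^p$. An isolated group contains $N[v]$ for each of its members, so it already has $M$ points and can be set aside. For other groups, let $\lambda_g$ be the shortest incident length.

**An auxiliary instance.** At each node $g$ place $M$ clients, a free facility of capacity $n_g$, and a paid facility of capacity $M$ and cost $M\lambda_g$. Use shortest-path distances in each component of $H$. We show that this instance has a solution of cost $O(\mathrm{OPT})$.

For $v\in g$, put $b_v=d(x_g,\phi^*(v))$. Then $\sum_vb_v^p=O(\mathrm{OPT})$. If every $v\in g$ has $(2b_v)^p\ge\lambda_g$, serve the clients at $g$ by its paid facility. This costs at most $\frac43\sum_{v\in g}(2b_v)^p$.

Otherwise choose $v_g\in g$ with $(2b_{v_g})^p<\lambda_g$. Let $T_g$ consist of $M$ points of $N[v_g]$ in the optimal cluster of $v_g$. These sets are disjoint. If $T_g$ met $T_h$, then $g$ and $h$ would be adjacent and $\phi^*(v_g)=\phi^*(v_h)$, giving
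$$d(x_g,x_h)\le b_{v_g}+b_{v_h}<d(x_g,x_h).$$

For each $u\in T_g$, serve one client at $g$ from the free facility of the group $h$ containing $u$. Disjointness ensures that capacities are respected. If $h\ne g$, these nodes are adjacent and
$$d(x_g,x_h)\le b_u+b_{v_g}\le b_u+\tfrac12d(x_g,x_h).$$
The connection therefore costs at most $(2b_u)^p$, which proves the bound.

**From a flow to short transfers.** Compute an $O(1)$-approximate solution. Route its assignments along shortest paths, from facilities to clients. This gives an integral flow of cost $O(\mathrm{OPT})$.

Call a node *heavy* if its paid facility is open or its inflow plus outflow is at least $M/12$. Call it *light* otherwise. Every unit entering or leaving $g$ uses an edge of length at least $\lambda_g$. Hence
$$\sum_{g\text{ heavy}}M\lambda_g=O(\mathrm{OPT}).$$
Every light node satisfies $n_g+\operatorname{in}(g)-\operatorname{out}(g)\ge M$.

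Process each heavy node $g$ in turn. List the light nodes that receive flow directly from $g$ and are not yet *donors*, by decreasing edge length. Repeat the following until the list is empty.

- Remove a shortest prefix receiving at least $M/12$ units from $g$, or the whole list if there is no such prefix. This *batch* receives fewer than $M/6$ units from $g$.
- If a node remains, remove the next one, declare it a donor, and make it the batch's supplier. Otherwise $g$ is the supplier.

A donor's edge to $g$ is no longer than any edge in its batch. So $M\lambda_{\text{donor}}$ is at most 12 times the cost of the flow from $g$ to that batch. Also, sending a point from the donor to a batch member $h$ costs at most $2^p\ell(g,h)$.

Now deliver to each light non-donor its entire inflow, using only original members of the sending groups. Flow from a light node is supplied by that node. Flow from a heavy node is supplied by the corresponding batch supplier. No other deliveries are made.

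Each group gives away fewer than $M/12+M/6=M/4$ points. Light non-donors now have at least $M$ points, and all other groups have more than $M/2$. The deliveries cost $O(\mathrm{OPT})$.

**Removing short groups.** Call a group *short* if it still has fewer than $M$ points. Short groups are heavy or donors, so $\sum_{g\text{ short}}M\lambda_g=O(\mathrm{OPT})$.

Choose a shortest incident edge for each short group. Keep an inclusion-minimal subset of these edges that covers all short groups. By minimality, each retained edge has a short endpoint on no other retained edge. Move all points of one such endpoint across the edge. The receiving group does not move, and it ends with at least $M$ points. These moves cost at most $\sum_{g\text{ short}}M\lambda_g$.

Every nonempty group now has at least $M$ points. No point moved twice, because groups receiving deliveries are not short. The grouping therefore costs $O(\mathrm{OPT})$. Each point crossed at most two edges of $H$, so it is within $2+12=14$ hops of the center of its final group. Any two members of a group are within 28 hops. Lemma 1 completes the proof. ∎

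## 4 Conclusion

A constant stretch of the similarity radius makes feature-based individual fairness approximable independently of $k$, with no lower bound on the demands. For arbitrary demands and any fixed exponent of at least 29, the best cost ratio is $\Theta(1/\varepsilon)$ unless P = NP. For demands in $\{0,m\}$, the least exponent permitting a constant ratio for every $\varepsilon$ is exactly 3. For arbitrary demands we only place that exponent between 3 and 29, and leave its value open. Our guarantees are worst-case bounds, and we have not evaluated the algorithms experimentally.

## A Proof of Theorem 1

We reduce from monotone 3-SAT, which is NP-complete [Gol78]. Each clause has at most three literals, all positive or all negative. Let $s\ge2$ be the total number of variables and clauses. Put $m=1000s$, and let $T\ge s$ be a parameter.

**Construction.** There are two facilities $a,b$ at distance 1, and $k=2$. Every point is located at one of them, so the cost counts the points that move.

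A *class* is a set of $m$ points of demand zero. Create one class for each variable, and two chains of classes $A_1,\dots,A_T$ and $B_1,\dots,B_T$. Add the following *monitors*, each a single point of demand $m$.

- For each class, a monitor adjacent to all its points.
- For each two consecutive classes of a chain, a monitor adjacent to $m/2$ points of each.
- For each positive clause, a monitor adjacent to $4m/5$ points of $A_1$ and to $m/5$ points of each of its variable classes. Negative clauses use $B_1$ instead of $A_1$.

There are no other edges. The $B$-chain and its monitors of the first two kinds are located at $b$. Everything else is at $a$.

**Satisfiable formulas.** Move the false variables' classes and their monitors to $b$. Also move the monitors of negative clauses. The result is $(1,1)$-fair, so $\mathrm{OPT}\le s(m+1)$.

**Unsatisfiable formulas.** Consider a $(\sigma,0.98)$-fair clustering. Within two hops, a monitor reaches only its neighbors and at most $12+s\le m/100$ other monitors. It must therefore share its cluster with at least $0.97m$ neighbors.

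Each class consequently has a *side*, a cluster containing all but at most $0.03m$ of its points. Consecutive classes have the same side, since otherwise their joint monitor has at most $0.53m$ neighbors in either cluster.

Suppose the cost is below $0.97mT$. Then the $A$-chain has side $a$ and the $B$-chain has side $b$. Declare a variable true when its side is $a$.

The monitor of a positive clause has at most $0.63m$ neighbors at $b$. If the clause is false, it has at most $0.89m$ neighbors at $a$. So the clause is true, and the symmetric argument applies to negative clauses. This contradicts unsatisfiability.

The gap between the two cases is $\Omega(T/s)$, and $n=O(sT)$. Taking $T=s^{\lceil3/\theta\rceil+1}$ makes the gap exceed $n^{1-\theta}$ for large $s$. ∎

## B Proof of Theorem 2

We use Petrank's gap theorem for three-dimensional matching [Pet94]. There are constants $D\ge2$ and $\eta>0$ for which the following is NP-hard. We are given triples in $X\times Y\times Z$, with $|X|=|Y|=|Z|=q$ and each element in between 1 and $D$ triples. We must distinguish instances having a perfect matching from those whose matchings have at most $(1-\eta)q$ triples. The use of spare units at $X$ follows [LST90].

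**Construction.** Put $U=2D$ and let $M\ge2U$ be a parameter. We create *sites* at pairwise distance 1, each with a facility, and let $k$ be the number of sites. The points located at a site are its *natives*. They share one of three requirements:
$$\text{low: }M,\qquad\text{middle: }2M,\qquad\text{high: }2M-1+2U.$$

- Each element $w$ has a low site with $M$ natives plus a *surplus*. The surplus is $\deg(w)-1$ for $w\in X$, and $U$ otherwise.
- Each triple $t$ has a middle site with $2M-1$ natives.
- For each $w\in t$, join their sites by a path through $2\sigma$ new sites. Each new site has exactly as many natives as its requirement. The $\sigma$ sites nearest $w$ are low. The other $\sigma$ are middle if $w\in X$, and high otherwise.

Points are adjacent when their sites coincide or are consecutive on a path. We also join the natives of the two high sites next to each triple site. All demands are below $3M$.

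**Instances with a perfect matching.** For a matched triple, shift $U$ points along each of its two paths from $Y$ and $Z$. For an unmatched triple, shift one point along its path from $X$. In a shift, every site before the triple site passes that many natives to the next site.

Each site then holds a clique whose size is at least the largest requirement present. Hence
$$\mathrm{OPT}\le Dq\cdot2U(2\sigma+1)\le12D^2\sigma q.$$

**Instances with only small matchings.** Consider a $(\sigma,1)$-fair clustering. Call a site *disturbed* if the numbers of points entering and leaving it sum to at least $M/2$. An undisturbed site has three properties.

- It retains a native, so it holds at least its own requirement.
- Every point assigned to it is within $\sigma$ hops of its natives, because the fewer than $M/2$ newcomers cannot satisfy any requirement by themselves.
- If it is low, it holds fewer than $M+U+M/2\le2M$ points, and therefore only low points.

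The *region* of an element consists of its site and the low sites on its paths. The region of a triple consists of its site and the middle and high sites on its paths. A region is undisturbed if all its sites are.

Distinct element regions are more than $\sigma$ hops apart. An undisturbed element region thus holds only its own points, and it exports at most its surplus.

Now let $t=(x,y,z)$ have an undisturbed region. Only points from the regions of $t,x,y,z$ can be assigned there. Call $t$ *big* if some middle site in its region, including its own site, holds a high point.

If $t$ is big, its region holds at least $2U$ more points than it has natives. Either the triple site has excess at least $2U$, or it has excess at least 1 and another middle site has excess at least $2U-1$. No site in the region has negative excess.

If $t$ is not big, its middle sites together still need at least one extra point. That point comes from the region of $x$, because the regions of $y$ and $z$ are more than $\sigma$ hops away.

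Call $x\in X$ *good* if the regions of all triples containing it, and of all their elements, are undisturbed. A good $x$ lies in a big triple, since its region exports at most $\deg(x)-1$ points. This triple imports at least
$$2U-(D-1)-U=D+1>U/2$$
points from the region of each of its other two elements. Those regions export at most $U$ points each. Choosing one big triple for every good $x$ therefore gives a matching.

It follows that at least $\eta q$ elements of $X$ are not good. A disturbed site accounts for at most $D$ of them, so at least $\eta q/D$ sites are disturbed. Each moving point is counted at two sites. The cost is thus at least $\eta qM/(4D)$, and the gap between the two cases is at least
$$\frac{\eta M}{48D^3\sigma}.$$

For part 1, take $M=\lfloor\mu/3\rfloor$.

For part 2, take $\mu=\lceil1/\varepsilon\rceil-1$. Then $\varepsilon m_v<1$ for every point, so $(\sigma,1-\varepsilon)$-fairness and $(\sigma,1)$-fairness coincide, and part 1 applies.

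For part 3, note that $n=O(\sigma qM)$, and take $M$ to be a sufficiently large fixed power of $q$. ∎
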